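# The Price of Assign-to-Seat: Tight Bounds on the Value of Delayed Seat Assignment

Claude

*Autonomous unpublished manuscript*

We consider a train with $N$ identical, initially empty seats and $M$ legs. Fares are fixed, and requests arrive independently over time with known, possibly time-varying probabilities. Under the assign-to-seat restriction, each accepted passenger must immediately receive one seat for the whole trip. We ask what fraction of the optimal online revenue this restriction can cost, relative to a seller who postpones seating until sales close.

We determine the worst case up to absolute constants for all $N\geqslant2$ and $M\geqslant3$. It is $\Theta(\ln\min\{M,\kappa\}/\sqrt\kappa)$, where $\kappa=2+N/\ln M$. In particular, the worst-case loss vanishes if and only if $N/\ln M\to\infty$. The upper bound is attained by a polynomial-time policy, holds even against the fluid relaxation, and needs no lower bound on any arrival probability. Its main ingredient is a new online algorithm for up-right matching in the plane. The lower bound holds for every policy. It uses time-varying demand and, for large $N$ and $M$, fares proportional to distance.

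*Key words:* revenue management, assign-to-seat, delayed assignment, up-right matching, online discrepancy

## 1. Introduction

Network revenue management usually treats the capacity of a leg as a number. A railway that prints a seat on every ticket cannot do so. It may have room on each leg of a trip and still have no seat that is free on all of them. Zhu et al. (2023) call this the *assign-to-seat* restriction. They design policies that are asymptotically optimal when the route and the demand pattern are fixed and the volume grows. They also observe on real data that the restriction costs little, and they leave open how the optimal dynamic revenues with and without it are related.

A large-volume limit cannot settle this question. In that limit every itinerary is requested many times and can be given its own stock of seats. A route with $M$ legs has about $M^2/2$ itineraries, however, and most of them may be rare. The seller must then leave gaps on the seats for passengers whose endpoints are unknown. We study three questions:

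1. How many seats are needed before immediate assignment is nearly free, whatever the fares and the demand?
2. What is the exact order of the worst-case loss?
3. Can an efficient policy attain it?

We answer all three in the model of Zhu et al. (2023), starting from an empty train. Let $\Delta(N,M)$ be the largest fraction of the optimal online revenue that the restriction can destroy. We prove that
$$\Delta(N,M)=\Theta\left(\frac{\ln\min\{M,\kappa\}}{\sqrt\kappa}\right),\qquad \kappa=2+\frac N{\ln M},$$
for all $N\geqslant2$ and $M\geqslant3$. Thus the number of seats should be compared with the logarithm of the number of legs, rather than with the number of itineraries. The logarithm in the numerator is a real cost of seating. For example, when $N=M$, standard concentration bounds put a seller who delays seating within a fraction $O(\sqrt{\ln M/M})$ of the fluid bound, whereas the price of assign-to-seat is $\Theta(\ln^{3/2}M/\sqrt M)$.

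For the upper bound, we split the fluid solution into groups so that each leg meets only $O(\ln M)$ of them. Within a group, a request is a point in the plane, and a reserved stretch of a seat can serve the points that it dominates. We solve this matching problem online by balancing the load across diagonal lines, using a small number of late requests to correct the fluctuations of earlier ones. For the lower bound, we choose an arrival order that forces the seller to pay separately for fluctuations at every scale.

Throughout, $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. The letters $c$ and $C$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, are positive absolute constants that may change from line to line.

We review related work next. Section 2 gives the model and the main theorem. Sections 3 and 4 present the upper and lower bounds, and Section 5 concludes. Proofs are in the supplementary material at the end.

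### Literature Review

Our work draws on two lines of research.

**Revenue Management with Consecutive Legs** Fluid-based control goes back to Gallego and van Ryzin (1997). The closest work to ours is Zhu et al. (2023). Their booking limit policy has square-root loss in the scaling parameter. Their re-solving policy has bounded loss if every possible itinerary can still arrive in the last period. Neither guarantee is uniform over instances. The first policy sells nothing when every itinerary has expected demand below one, and the bound for the second depends on the smallest arrival probability.

Rusmevichientong et al. (2023), Hu and Wu (2025) and Zhang et al. (2026) allow heterogeneous resources or customer choice. Their benchmark is the best online policy that itself assigns seats. In our arrival model, Hu and Wu obtain a fraction $(1-1/e)^2$ of it. Chawla et al. (2019) reserve bundles in advance and price them. They obtain a constant fraction of the hindsight optimum once supply is logarithmic in the longest request, and ask whether the fraction can approach one. We also reserve intervals in advance, and our fraction does approach one, although our policy is not a pricing mechanism. Nested families of intervals, as in our lower bound, appear in Im and Wang (2011) and Chawla et al. (2019). Their bounds compare online with offline decisions, whereas we compare two online sellers. For adversarial requests, see Kierstead and Trotter (1981) and Boyar and Larsen (1999).

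**Geometric Matching and Online Balancing** Offline up-right matching of $n$ uniform points leaves $\Theta(\sqrt n\ln^{3/4}n)$ of them unmatched (Shor 1986, Rhee and Talagrand 1988, Leighton and Shor 1989). We need an online version with arbitrary independent arrivals. Balancing Haar coefficients online is used by Dwivedi et al. (2019), and balancing along a hierarchy by Bansal and Feldheim (2022). Our rounding step is the self-balancing walk of Alweiss et al. (2021), applied to dyadic intervals as in their paper. We combine groups by multiplicative weights (Arora et al. 2012). Lower bounds that add up random imbalances over scales appear in Peserico and Scquizzato (2021) for the line, and in Yang and Yu (2026) for the greedy algorithm in the plane.

## 2. Model

A train has $N$ identical seats and $M$ legs, and is initially empty. An itinerary $I=i\to j$ is the interval of legs $\{i,\dots,j\}$ and has a fare $p_I\geqslant0$. In each period $t\in[T]$, independently of the other periods, at most one request arrives. It is for $I$ with known probability $\lambda_I^t$. Let $\lambda_I=\sum_t\lambda_I^t$. Each request must be accepted or rejected on arrival.

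We compare three values.

- $V^{\mathrm S}$ is the optimal expected revenue when each accepted request must immediately and irrevocably receive a seat that is free on all of its legs.
- $V^{\mathrm A}$ is the optimal expected revenue when the only constraint is that at most $N$ accepted requests use each leg. Any such set of intervals can be seated afterwards, greedily in order of first leg. So $V^{\mathrm A}$ is the optimal revenue under delayed assignment.
- $V^{\mathrm F}$ is the value of the fluid relaxation
$$\max\Big\{\sum_Ip_Iu_I\ :\ 0\leqslant u_I\leqslant\lambda_I\ \ \forall I,\quad u(\ell):=\sum_{I\ni\ell}u_I\leqslant N\ \ \forall\ell\in[M]\Big\}.\tag{1}$$

Clearly $V^{\mathrm S}\leqslant V^{\mathrm A}\leqslant V^{\mathrm F}$.

**Definition 1 (Price of Assign-to-Seat).** Let $\Delta(N,M)=\sup\,(1-V^{\mathrm S}/V^{\mathrm A})$, where the supremum is over all horizons, fares and arrival probabilities with $V^{\mathrm A}>0$. □

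For $M\geqslant3$, write
$$\kappa=2+\frac N{\ln M},\qquad m=\min\{M,\kappa\},\qquad \Phi(N,M)=\frac{\ln m}{\sqrt\kappa}.$$

**Theorem 1.** *For all $N\geqslant2$ and $M\geqslant3$, we have $c\,\Phi(N,M)\leqslant\Delta(N,M)\leqslant C\,\Phi(N,M)$.*

Theorem 1 follows from Theorems 3 and 4 below. It determines how many seats are needed.

**Corollary 1.** *For $N\geqslant2$ and $M\geqslant3$, $\Delta(N,M)\to0$ if and only if $N/\ln M\to\infty$. For $\epsilon$ below an absolute constant, the number of seats that is necessary and sufficient for $\Delta(N,M)\leqslant\epsilon$ is*
$$\Theta\big(\epsilon^{-2}\,\ln M\,\ln^2\min\{M,1/\epsilon\}\big).$$

The price never exceeds $2/3$. Indeed, Kierstead and Trotter (1981) color any online sequence of intervals of load at most $N$ with $3N-2$ colors. A seller can simulate the optimal delayed policy, color the requests it accepts, and sell those in $N$ randomly chosen colors.

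## 3. The Upper Bound

Our policy reserves *slots* before sales begin. A slot is an interval of legs, and it can serve one request contained in it. Since the slots are known in advance, they fit on as many seats as their maximum load. The task is to choose slots whose load is close to $N$ and to match almost all the fluid demand to them online.

### 3.1. Grouping the Itineraries

A *group* is a nonnegative vector $(u^g_I)$ whose supporting itineraries share a leg, called the *anchor*. Its *mass* is $\sum_Iu_I^g$, and its *span* is the union of those itineraries.

**Lemma 1.** *Let $u\geqslant0$ satisfy $u(\ell)\leqslant N$ for all $\ell$, and let $k>0$. Then $u$ is a sum of groups of mass at most $k$ such that each leg lies in at most $2N/k+\log_2M+1$ spans.*

Within a group, a request is described by how far it reaches to the left and to the right of the anchor. A slot contains it when the slot is at least as large in both coordinates. This leads to the following problem.

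### 3.2. Online Up-Right Matching

Let $q=2^{J-1}$. In each period, independently, at most one point $(x,y)\in\{0,\dots,q-1\}^2$ arrives from a known distribution, which may depend on the period. The *mass* $\mu(A)$ of a set $A$ is the expected number of arrivals in it. A *planar slot* is a point of $\mathbb Z^2$, and it can be matched to one arrival that it dominates coordinatewise. For a multiset of planar slots, define the excess
$$e_x(\theta)=\#\{\text{slots with first coordinate}\geqslant\theta\}-\mu\{x\geqslant\theta\},$$
and define $e_y(\theta)$ in the same way.

**Theorem 2.** *There are absolute constants $J_0$ and $C_1\geqslant1$ with the following property. Suppose $\Lambda\geqslant J\geqslant J_0$, and every row and column has mass at most $q\Lambda^2$. Then there are planar slots and a randomized online matching rule such that:*

*(a) $\frac1q\sum_{\theta=0}^{q-1}\exp\big(e_x(\theta)/(C_1q\Lambda J)\big)\leqslant C_1$, and likewise for $e_y$;*

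*(b) conditional on any outcome of any one period, all arrivals are matched with probability at least $1-q^{-2}$;*

*(c) the expected number of unmatched arrivals is at most $\Lambda q^{-5}$.*

The total mass is at most $n=q^2\Lambda^2$, so the typical excess is $O(\sqrt n\ln q)$. We now describe the rule.

**Lanes and Strips** For $d\in\{-q,\dots,q-1\}$, *lane* $d$ is the line $x-y=d$. The slot at *position* $z$ in lane $d$ is the point $(z,z-d)$. Slots in one lane are totally ordered, so greedy matching is optimal within a lane.

Halve the set of lanes repeatedly. The resulting sets of $s=2,4,\dots,2q$ consecutive lanes are called *strips*. For a strip $v$ of width $s=s_v$, let $\sigma=\sigma_v=s\Lambda$. Let $h_v$ equal $+1$ on one half of $v$ and $-1$ on the other.

**Cells and Pools** Give each arrival an independent uniform label in $[0,1]$. We regard $\mu$ as a measure on tuples $(t,x,y,\text{label})$, and use the label to break ties. This lets us cut sets at any prescribed mass.

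Process the strips from wide to narrow. The *root cell* of strip $v$ consists of the tuples with $x-y\in v$ that lie in no pool of a wider strip. Each cell $Q$ is divided as follows.

- Its *pool* $P(Q)$ is its latest part, in the order of $t$, of mass $\min\{200\sigma,\mu(Q)\}$. Its *remainder* is $R(Q)=Q\setminus P(Q)$.
- If $\mu(R(Q))\leqslant\sigma^2$, then $Q$ is a *leaf*. Otherwise, $R(Q)$ is cut in the order of $x$ into two *child* cells of equal mass.

All these sets are deterministic.

**Balances** For a set $A$ of tuples in strip $v$, let
$$\xi_v(A)=\sum_{\text{arrivals in }A}h_v(x-y)-\int_Ah_v(x-y)\,d\mu .$$
Each cell $Q$ has a *balance*, which starts at $\alpha_Q$, is changed by the arrivals in $P(Q)$, and ends at $\rho_Q$. For a leaf, $\alpha_Q=\xi_v(R(Q))$. For a cell with children $Q'$ and $Q''$, $\alpha_Q=\rho_{Q'}+\rho_{Q''}$. All arrivals in $R(Q)$ precede those in $P(Q)$, so $\alpha_Q$ is known by the time it is needed.

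> **Algorithm 1: Lane Balancing**
>
> For each arrival $(x,y)$:
>
> 1. If it lies in no pool, give it position $x$ and send it to lane $x-y$.
> 2. If it lies in $P(Q)$, for a cell $Q$ of a strip $v$ of width $s$, give it position $x+s$ and do the following.
>    - If the balance of $Q$ has absolute value at least one, let $\beta\in\{-1,1\}$ have the opposite sign. Otherwise let $\beta=0$. Add $\beta$ to the balance.
>    - Start from $v$ if $\beta=0$, and from the half of $v$ on which $h_v=\beta$ otherwise.
>    - Descend to a single lane. In each strip on the way, choose a half by that strip's self-balancing walk (Lemma EC.1).
> 3. Match the arrival to the first free slot of its lane at or after its position, if there is one.

The matched slot dominates the arrival, because a pooled arrival moves by fewer than $s$ lanes and advances by $s$ positions. The numbers of slots are specified in (EC.2).

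Pools are small enough that advancing them costs $O(q\Lambda)$ slots for each of the $J$ widths. They are too small to cancel every imbalance. What one pool leaves over is passed to its parent, and the sum of the leftovers over all widths is absorbed by a single reserve in each lane. This sharing is why the excess has only one factor of $J$.

### 3.3. The Slot Reservation Policy

We say that a request stream *realizes* a group if its periods are independent and it contains $u_I^g$ requests for $I$ in expectation. Theorem 2 controls the excess on average over thresholds. By spreading out the thresholds of heavily weighted legs, we can choose the weights in that average.

**Lemma 2.** *There are absolute constants $k_0\geqslant4$ and $C_2\geqslant1$ with the following property. Let $M\geqslant3$ and $k\geqslant k_0$, and put $E=C_2\sqrt k\,\ln\min\{M,k\}$. Consider a stream with known distribution that realizes a group of mass at most $k$, and positive weights $w_\ell$ on its span. There are slots within the span and an online matching rule such that:*

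*(a) $\sum_\ell w_\ell\exp(e_\ell/E)\leqslant C_2\sum_\ell w_\ell$, where $e_\ell$ is the number of slots containing $\ell$ minus $u^g(\ell)$;*

*(b) for every $I$, the expected number of unmatched requests for $I$ is at most $4u^g_I/\sqrt k$.*

The policy below assumes $\kappa\geqslant k_0$. For smaller $\kappa$, any policy satisfies the guarantee.

> **Algorithm 2: Slot Reservation (SR)**
>
> 1. Solve (1), and split the solution into groups by Lemma 1 with $k=\kappa$.
> 2. Partition the groups into the fewest possible *layers*, each consisting of groups with disjoint spans.
> 3. Set $w_\ell=1$ for all $\ell$. Layer by layer, apply Lemma 2 to each group, and multiply $w_\ell$ by $\exp(e_\ell/E)$ on its span.
> 4. Place all slots on $N'$ virtual seats, where $N'$ is the larger of $N$ and their maximum load. Declare a uniformly random set of $N$ virtual seats to be real.
> 5. Direct each request for $I$ to group $g$ with probability $u^g_I/\lambda_I$, and reject it with the remaining probability. Run that group's matching rule. Sell the ticket if the request is matched to a slot on a real seat.

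**Theorem 3.** *For every instance with $N\geqslant1$ and $M\geqslant3$, SR earns at least $(1-C\Phi(N,M))V^{\mathrm F}$ in expectation. It uses a number of operations on real numbers that is polynomial in $N$, $M$ and $T$.*

The construction also covers short itineraries on long routes, and the partially occupied trains of Zhu et al. (2023).

**Corollary 2.** *(i) If every itinerary has at most $L\geqslant2$ legs, some policy earns at least $(1-C\Phi(N,2L))V^{\mathrm F}$, whatever $M$ is.*

*(ii) Suppose instead that the train consists of $n$ copies of an arbitrary partially occupied train with $M\geqslant3$ legs. Then some policy earns at least a fraction $1-C\Phi(n,M)$ of the expected hindsight optimum.*

## 4. The Lower Bound

We start with three legs, where a loss of order $1/\sqrt N$ already appears. We use the standard bound
$$\mathbb E\,|\mathrm{Bin}(n,1/2)-f|\geqslant\sqrt{n/12}\qquad\text{for all real }f.\tag{2}$$
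By symmetry, the left side is smallest at $f=n/2$. For a sum $S$ of $n$ random signs, Hölder's inequality gives $\mathbb E|S|\geqslant(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\geqslant\sqrt{n/3}$.

**Example 1.** Let $M=3$, $N\geqslant2$ and $n=\lfloor N/2\rfloor$. First come $n$ requests each for $1\to1$ and $3\to3$, at fare 3. Next come $X=N-2n+\mathrm{Bin}(n,1/2)$ requests for $1\to3$, at fare 3. Last come $n$ requests each for $1\to2$ and $2\to3$, at fare 1.

With delayed assignment, the seller can accept the first two batches and $N-n-X$ requests of each of the last two types. This earns $6n+2(N-n)+X\leqslant5N$.

With immediate assignment, we may assume that the whole first batch is accepted, since adding one of its requests displaces at most one later sale. Suppose it leaves $f$ empty seats. Then $f$ is independent of $X$, and $2(N-n-f)$ seats carry exactly one passenger. The revenue is at most
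$$6n+2(N-n-f)+3\min\{X,f\}+(f-X)^+=6n+2(N-n)+X-|X-f|.$$
By (2) and $n\geqslant N/3$, we get $\Delta(N,M)\geqslant1/(30\sqrt N)$ for all $M\geqslant3$. □

To obtain the logarithms, we repeat this effect at many scales. Order the points of a $3^D\times3^D$ square recursively: divide it into nine equal squares, list the eight outer squares one after another, and list the central square last. We call this the *center-last order*.

**Lemma 3.** *Let $q=3^D$, and let $r\geqslant1$ be an integer. Each point of a $q\times q$ square in $\mathbb Z^2$ receives an independent $\mathrm{Bin}(2r,1/2)$ number of requests, in center-last order. A multiset of holes in $\mathbb Z^2$ is fixed in advance. An online rule matches each request to an unused hole or rejects it. Charge the $\ell_\infty$ distance for each matched pair, $q$ for each rejection, and $q$ for each unmatched hole in the square. Then the expected charge is at least $Dq^2\sqrt r/133$.*

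In the train, holes will be the free stretches of the seats. Fix integers $D\geqslant8$ and $H,r\geqslant1$. Put $q=3^D$ and $B=6q^2$, and assume $2DHrq^4\leqslant N$. The instance has $M'=B^H$ legs and fares $p_I=|I|$.

**Blocks and Windows** For $0\leqslant h\leqslant H$, cut the route into *level-$h$ blocks* of $B^h$ legs. For $h\geqslant1$, the *units* of a level-$h$ block are the $B$ blocks of level $h-1$ inside it. Divide these units into consecutive *windows* $L_1,R_1,\dots,L_q,R_q$ of $3q$ units each.

**Families** Each block of level $h\geqslant1$ has a *family* $(i,j)$ for every $1\leqslant i\leqslant j\leqslant q$. Its itineraries are indexed by $(a,b)\in\{q+1,\dots,2q\}^2$. Itinerary $(a,b)$ covers the last $a$ units of $L_i$, the first $b$ units of $R_j$, and everything between. With $n=j-i+1$ and $r_n=r\lfloor q/n\rfloor^2$, it is requested with probability $1/2$ in each of $2r_n$ consecutive periods.

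**Arrival Order** Levels arrive in increasing order. Within a level, families arrive one at a time in nondecreasing order of $n$. Within a family, we use the center-last order. The expected load of one level on any leg is an integer, and is at most
$$\sum_{n=1}^qn\,q^2r_n\leqslant rq^4(1+\ln q)\leqslant2Drq^4.$$
Before all families, we insert sure single-leg requests that bring the expected demand on every leg to exactly $N$.

**Lemma 4.** *In this instance,*
$$V^{\mathrm S}\leqslant NM'-\frac{HM'D^2q^2\sqrt r}{6384}\qquad\text{and}\qquad V^{\mathrm A}\geqslant NM'\Big(1-3\sqrt{\ln M'/N}\Big).$$

Two features make the losses of different families add up. Left and right endpoints lie in different windows, so one family cannot fill the small gaps left by another. Shorter families arrive first, so an unused hole is useless to all later families. Choosing the parameters gives the result.

**Theorem 4.** *For all $N\geqslant2$ and $M\geqslant3$, there is an instance with $V^{\mathrm A}>0$ and $V^{\mathrm S}\leqslant(1-c\Phi(N,M))V^{\mathrm A}$. If $N$ and $M$ exceed an absolute constant, the fares can be taken to be $p_I=|I|$.*

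## 5. Conclusion

We have determined the order of the worst-case value of delayed seat assignment, and given an efficient policy that attains it. Immediate assignment is uniformly cheap exactly when the number of seats is large compared with the logarithm of the number of legs.

Several questions remain. Our constants are large, so the bounds describe orders of growth and do not give useful numerical estimates for a particular train. The hard instances have time-varying demand, and the price under stationary demand may be smaller. It would also be useful to learn the slots from past sales, and to find the exact worst-case constant when $M$ is unrestricted.

# Online Supplementary Material

## EC.1. Proofs for Section 2

**Proof of Corollary 1.** The first claim follows from Theorem 1 and $\ln2/\sqrt\kappa\leqslant\Phi\leqslant\ln\kappa/\sqrt\kappa$.

Let $b=\ln\min\{M,1/\epsilon\}$, which is at least one for small $\epsilon$. If $\Delta\leqslant\epsilon$, then $\kappa\geqslant c\epsilon^{-2}\ln^2m$. For small $\epsilon$ this gives $\kappa\geqslant1/\epsilon$, and hence $\kappa\geqslant c\epsilon^{-2}b^2$.

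Conversely, let $\kappa\geqslant K\epsilon^{-2}b^2$ for a large constant $K$. If $M\leqslant1/\epsilon$, then $\Phi\leqslant\epsilon/\sqrt K$. Otherwise $\Phi\leqslant\ln\kappa/\sqrt\kappa\leqslant\epsilon(4+\ln K)/\sqrt K$. In both directions $\kappa\geqslant4$, so $N=\Theta(\kappa\ln M)$. □

## EC.2. Proofs for Section 3

**Proof of Lemma 1.** Assign each itinerary to its unique leg divisible by the highest power of two. This leg will be its anchor. Suppose $I\ni\ell$ and its anchor is an odd multiple of $2^a$. Then $I$ contains no multiple of $2^{a+1}$, so $\ell$ and $a$ determine the anchor. Thus the itineraries through $\ell$ have at most $\log_2M+1$ anchors.

Fix an anchor. From its mass, remove the $k/2$ units that reach furthest left, and then the $k/2$ remaining units that reach furthest right. These form a group. Repeat until nothing remains, splitting the mass of an itinerary when needed.

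Suppose the $n$th group contains an itinerary through $\ell$. That itinerary was still available when each earlier group was formed. So each earlier group has at least $k/2$ units of mass through $\ell$. The number of this anchor's spans containing $\ell$ is therefore at most $1$ plus $2/k$ times its load on $\ell$. Summing over anchors proves the lemma. □

The next lemma is the walk of Alweiss et al. (2021). We include the short analysis, which follows Dwivedi and Mackey (2024).

**Lemma EC.1.** *Fix vectors $\mathbf a_1,\mathbf a_2,\dots$ with $\|\mathbf a_i\|^2\leqslant b$. Let $\mathbf w_0=0$ and $\gamma_i=\langle\mathbf w_{i-1},\mathbf a_i\rangle/b$. If $|\gamma_i|\leqslant1$, let $\varepsilon_i$ be a random sign with mean $-\gamma_i$. Otherwise let $\varepsilon_i=-\gamma_i$, and say that the walk fails. Put $\mathbf w_i=\mathbf w_{i-1}+\varepsilon_i\mathbf a_i$. Then, for every $i$ and every $\mathbf g\neq0$,*
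$$\mathbb P\big(|\langle\mathbf w_i,\mathbf g\rangle|>b\big)\leqslant2\exp\big(-b/(2\|\mathbf g\|^2)\big).$$

**Proof.** It suffices to show that $\mathbb E\exp\langle\mathbf w_i,\mathbf g\rangle\leqslant\exp(b\|\mathbf g\|^2/2)$ for all $\mathbf g$. With $\mathbf g'=\mathbf g-\langle\mathbf a_i,\mathbf g\rangle\mathbf a_i/b$, we have
$$\langle\mathbf w_i,\mathbf g\rangle=\langle\mathbf w_{i-1},\mathbf g'\rangle+(\varepsilon_i+\gamma_i)\langle\mathbf a_i,\mathbf g\rangle.$$
Hoeffding's lemma and induction bound the exponential moment by $\exp\big((b\|\mathbf g'\|^2+\langle\mathbf a_i,\mathbf g\rangle^2)/2\big)$. Finally, $b\|\mathbf g'\|^2\leqslant b\|\mathbf g\|^2-\langle\mathbf a_i,\mathbf g\rangle^2$. □

In Algorithm 1, each strip $v$ runs this walk with independent coins and $b=80J\Lambda$. Coordinates are indexed by the dyadic subintervals of $\{0,\dots,4q-1\}$. The vector of an arrival indicates the $J+2$ intervals containing its position. The arrival goes to the half on which $h_v=\varepsilon_i$, or to an arbitrary half if the walk fails.

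**Proof of Theorem 2.** We write $\mathbb P'$ and $\mathbb E'$ for probability and expectation conditional on a fixed outcome of one period. For any function $f$ of tuples with $|f|\leqslant1$,
$$\mathbb E'\exp\Big(\sum_{\text{arrivals}}f-\int f\,d\mu\Big)\leqslant\exp\Big(2+\int f^2d\mu\Big).\tag{EC.1}$$
Indeed, the conditioned period contributes a factor of at most $e^2$. For the others, use independence, $1+a\leqslant e^a$, and $e^f-1-f\leqslant f^2$.

The proof has five steps.

**Step 1. The slots.** Let $\varphi(d)=\mathbb 1\{d=x-y\}$ for a tuple in no pool, and $\varphi(d)=\mathbb 1\{d\in v\}/s_v$ for a tuple in a pool of strip $v$. In both cases $\sum_d\varphi(d)=1$. Write $\mathrm{pos}$ for the position of the tuple, which lies in $[0,4q)$. For integer $z$, define
$$\bar Y(d,z)=\int\varphi(d)\mathbb 1\{x\geqslant z\}\,d\mu,\qquad\tau(d,z)=\int\varphi(d)\mathbb 1\{x<z\leqslant\mathrm{pos}\}\,d\mu,$$
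$$U(d,z)=\bar Y(d,z)+4\tau(d,z)+140\Lambda J.$$
All slots have positions in $[0,4q)$. For $0\leqslant z<4q$, the number of slots of lane $d$ with position at least $z$ is
$$\Big\lceil\min_{0\leqslant z'\leqslant z}U(d,z')\Big\rceil.\tag{EC.2}$$
Since $U(d,z)=U(d,0)$ for $z<0$, the number of slots with position at least $z$ is at most $U(d,z)+1$ for every integer $z$.

Let $Y(d,z)$ count the arrivals sent to lane $d$ with position at least $z$. We claim that
$$\#\{\text{unmatched arrivals in lane }d\}\leqslant\max_{0\leqslant z<4q}\big(Y(d,z)-U(d,z)\big)^+.\tag{EC.3}$$
Suppose some arrival is unmatched, and take the least $z\geqslant0$ such that all slots from position $z$ on are eventually used. If $z>0$, a slot at $z-1$ stays free, so every arrival with position below $z$ is matched below $z$. The number of unmatched arrivals is therefore $Y(d,z)$ minus (EC.2). Since $Y(d,\cdot)$ is nonincreasing, (EC.3) follows.

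**Step 2. Proof of (a).** Within a strip, cells of equal depth have equal mass, so all leaves have the same depth. Give the leaves height zero. Every cell other than a root has mass greater than $\sigma^2/2$. Hence a cell of height $i$ has mass greater than $2^{i-1}\sigma^2$, unless it is both a root and a leaf.

The total mass is at most $q^2\Lambda^2$, and there are $2q/s\leqslant4(q/s)^2$ strips of width $s$. So all heights are at most $2J$, and
$$\#\{\text{cells of height }i\text{ in strips of width }s\}\leqslant6\cdot2^{-i}(q/s)^2.\tag{EC.4}$$
In particular, there are at most $4q^2$ cells in total.

We treat $e_y$ first. Let $\Psi_i(\theta)$ be the sum, over widths $s$, of the mass that lies in height-$i$ pools of width-$s$ strips and satisfies $|y-\theta|\leqslant2s$. Put $K=6000q\Lambda J$. A tuple meets this condition for at most $5s$ values of $\theta$, and a pool has mass at most $200s\Lambda$. By (EC.4),
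$$\frac1q\sum_{\theta=0}^{q-1}\Psi_i(\theta)\leqslant2^{-i}K.$$

We also need a pointwise bound. Within one strip, the set $\{|y-\theta|\leqslant2s\}$ lies in an interval of $x$-values, which in turn lies in $\{|y-\theta|\leqslant3s\}$. Cells of a given height are ordered by $x$. So all but two of those that meet this interval are contained in it. The set $\{|y-\theta|\leqslant3s\}$ has mass at most $7sq\Lambda^2$. Over all strips of width $s$, at most $4q/s+14q/s$ cells of height $i$ therefore contribute. This gives
$$\Psi_i(\theta)\leqslant18\cdot200\,q\Lambda J\leqslant K.$$

Let $\Psi=\sum_i\Psi_i$. If $\Psi(\theta)>(n+1)K$, then $\sum_{i\geqslant n}\Psi_i(\theta)>K$. By Markov's inequality, this happens for at most a fraction $2^{1-n}$ of the values of $\theta$. Since $e^{1/2}<2$, the average of $\exp(\Psi(\theta)/(2K))$ is bounded by an absolute constant.

The number of slots with second coordinate at least $\theta$ is at most $\sum_d(U(d,\theta+d)+1)$. If $\varphi(d)>0$, then $x-d=y$ for a tuple in no pool, and $|x-d-y|<s$ for a tuple pooled at width $s$. Consequently,
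$$\sum_d\bar Y(d,\theta+d)\leqslant\mu\{y\geqslant\theta\}+\Psi(\theta),\qquad\sum_d\tau(d,\theta+d)\leqslant\Psi(\theta).$$
Thus $e_y(\theta)\leqslant5\Psi(\theta)+K$, which proves (a) for $e_y$. For $e_x$, repeat the argument with $x$ in place of $y$ and $U(d,\theta)$ in place of $U(d,\theta+d)$.

**Step 3. The imbalance of one strip.** Let $\mathcal G_1$ be the event that every pool of mass $200\sigma$ receives more than $100\sigma$ arrivals. Apply (EC.1) with $f$ equal to $-1/4$ on the pool and zero elsewhere. A given pool violates this condition with $\mathbb P'$-probability at most $e^{2-12.5\sigma}\leqslant e^{2-25\Lambda}$.

Fix a strip $v$. For its cells, define
$$\eta_Q=\big(|\xi_v(R(Q))|-9\sigma\big)^+\ \text{ for a leaf},\qquad\eta_Q=\big(\eta_{Q'}+\eta_{Q''}-9\sigma\big)^+\ \text{ otherwise}.$$
Each arrival in a pool moves the balance one step toward zero, until its absolute value is below one. A cell whose pool has mass below $200\sigma$ has a null remainder and zero balance. Since $100\sigma\geqslant9\sigma+1$, induction on the height shows that on $\mathcal G_1$,
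$$|\rho_Q|\leqslant1+\eta_Q.$$
Also, exactly $|\alpha_Q|-|\rho_Q|$ arrivals in $P(Q)$ have $\beta\neq0$.

Let $R_v$ be the union of the leaf remainders of $v$, and define
$$Z_v(z)=\xi_v\big(R_v\cap\{x\geqslant z\}\big)+\sum_{\substack{\text{arrivals in pools of }v\\ \text{with }x\geqslant z}}\beta.$$
The same expression, restricted to a whole cell $Q$ in place of $\{x\geqslant z\}$, equals $\rho_Q$.

Descend from the root, always choosing a child whose sibling is contained in $\{x\geqslant z\}$ or disjoint from it. This gives a deterministic path of cells $Q_i$ with siblings $S_i$, indexed by height. Splitting $Z_v(z)$ along the path gives
$$|Z_v(z)|\leqslant\big|\xi_v(R(Q_0)\cap\{x\geqslant z\})\big|+\sum_i\big(|\alpha_{Q_i}|-|\rho_{Q_i}|\big)+\sum_i|\rho_{S_i}|.$$
Since $|\alpha_{Q_{i+1}}|\leqslant|\rho_{Q_i}|+|\rho_{S_i}|$, the middle sum is at most $|\alpha_{Q_0}|+\sum_i|\rho_{S_i}|$. Hence, on $\mathcal G_1$,
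$$|Z_v(z)|\leqslant W_v(z)+4J,\tag{EC.5}$$
where
$$W_v(z)=\big|\xi_v(R(Q_0)\cap\{x\geqslant z\})\big|+\big|\xi_v(R(Q_0))\big|+2\sum_i\eta_{S_i}.$$

**Step 4. Adding up the widths.** Fix $d$ and $z$. Let $X(z)$ count the arrivals with $x\geqslant z$, and put
$$W(d,z)=\frac{X(z)-\mu\{x\geqslant z\}}{2q\Lambda}+\sum_{v\ni d}\frac{W_v(z)}{\sigma_v}.$$
The $J$ terms of the sum are dependent. Nevertheless, we show that
$$\mathbb E'e^{W(d,z)}\leqslant e^{20J}.\tag{EC.6}$$

A *witness* for a cell $S$ is a union $\mathcal T$ of paths from $S$ to a nonempty set of leaves below it. Let $|\mathcal T|$ be its number of cells. By induction, $\eta_S$ is either zero or equal to
$$\sum_{\text{leaves }Q\in\mathcal T}|\xi_v(R(Q))|-9\sigma|\mathcal T|$$
for some witness $\mathcal T$.

We can therefore bound $e^{W(d,z)}$ by a sum over the following deterministic choices, made for each strip $v\ni d$:

- a sign for each of the first two terms of $W_v(z)$;
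- for each sibling $S_i$, either nothing, or a witness with a sign for each of its leaves.

Suppose the chosen witnesses have $n_v$ leaves in strip $v$, and $n$ cells in total. The corresponding term is
$$e^{-18n}\exp\Big(\sum_{\text{arrivals}}f-\int f\,d\mu\Big),\qquad f=\frac{\mathbb 1\{x\geqslant z\}}{2q\Lambda}+\sum_{v\ni d}f_v.$$
Here $|f_v|\leqslant2/\sigma_v$, and $f_v$ vanishes outside a union $A_v$ of $1+n_v$ leaf remainders. In particular, $\mu(A_v)\leqslant(1+n_v)\sigma_v^2$.

The values $\sigma_v$ double from $2\Lambda$ to $2q\Lambda$. So at a tuple lying in some $A_v$, we have $|f|\leqslant4/\sigma_v$ for the narrowest such $v$. Elsewhere $|f|\leqslant1/(2q\Lambda)$. Thus $|f|\leqslant1$ and
$$\int f^2d\mu\leqslant1+16\sum_{v\ni d}(1+n_v).$$

After we apply (EC.1), the sum over choices factorizes. Let $g_i$ be the sum of $(2e^{16})^{\#\text{leaves}}e^{-18|\mathcal T|}$ over the witnesses of a cell of height $i$. Then
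$$g_0=2e^{-2}<1,\qquad g_{i+1}=e^{-18}(2g_i+g_i^2).$$
So $g_i\leqslant2^{-i}$ and $\prod_i(1+g_i)\leqslant e^2$. We obtain $\mathbb E'e^{W(d,z)}\leqslant e^3(4e^{16}\cdot e^2)^J$, which proves (EC.6) for $J\geqslant5$.

**Step 5. Proof of (b) and (c).** Every function $\psi$ on the lanes has the Haar expansion
$$\psi(d)=\frac1{2q}\sum_{d'}\psi(d')+\sum_{v\ni d}\frac{h_v(d)}{s_v}\,\widehat\psi(v),\qquad\widehat\psi(v)=\sum_{d'\in v}h_v(d')\psi(d').\tag{EC.7}$$
For an arrival in a pool of strip $v$, let $\tilde\varphi(d)=\varphi(d)(1+\beta h_v(d))$ on $v$ and zero elsewhere. For other arrivals, let $\tilde\varphi=\varphi$. This spreads each arrival evenly over the lanes from which its descent starts. Define
$$F(d,z)=\sum_{\text{arrivals}}\tilde\varphi(d)\mathbb 1\{x\geqslant z\},\qquad F^+(d,z)=\sum_{\text{arrivals}}\tilde\varphi(d)\mathbb 1\{\mathrm{pos}\geqslant z\}.$$
We compare $\bar Y$, $F$, $F^+$ and $Y$ in turn, for $0\leqslant z<4q$.

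*From $\bar Y$ to $F$.* The Haar coefficient of $\tilde\varphi$ at $v$ is $h_v(x-y)$ for an arrival in $R_v$, is $\beta$ for an arrival in a pool of $v$, and is zero otherwise. The coefficient of $\varphi$ is the same, with $\beta$ replaced by zero. So $F(\cdot,z)-\bar Y(\cdot,z)$ has coefficient $Z_v(z)$ at $v$. By (EC.5) and (EC.7), on $\mathcal G_1$,
$$F(d,z)-\bar Y(d,z)\leqslant\Lambda W(d,z)+4J.$$

*From $F$ to $F^+$.* We have $F^+-F\leqslant\sum_{\text{arrivals}}f$, where $f=2\varphi(d)\mathbb 1\{x<z\leqslant\mathrm{pos}\}$. This function vanishes outside the pools, so $0\leqslant f\leqslant1$. By (EC.1),
$$F^+(d,z)-F(d,z)\leqslant4\tau(d,z)+20\Lambda$$
except with $\mathbb P'$-probability $e^{2-20\Lambda}$. Let $\mathcal G_2$ be the event that this holds for all $(d,z)$.

*From $F^+$ to $Y$.* Suppose no walk fails. Then $Y(\cdot,z)-F^+(\cdot,z)$ sums to zero. Its coefficient at $v$ is the sum of the signs that the walk of $v$ gave to arrivals with position at least $z$. This sum equals $\langle\mathbf w,\mathbf g\rangle$, where $\mathbf w$ is the final state of the walk and $\mathbf g$ indicates at most $J+2\leqslant2J$ dyadic intervals partitioning $[z,4q)$.

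Let $\mathcal G_3$ be the event that no walk fails and all these inner products have absolute value at most $b=80J\Lambda$. On $\mathcal G_3$, (EC.7) gives $Y-F^+\leqslant80J\Lambda$.

The values $\beta$ do not depend on the coins of the walks. So the input to the walk of $v$ is fixed once we condition on all arrivals and on the coins of wider strips. By Lemma EC.1, each step fails, and each of the inner products exceeds $b$ in absolute value, with probability at most $2e^{-20\Lambda}$. There are at most $8q^2$ inner products. Under $\mathbb P'$, the expected number of steps is at most $J(q^2\Lambda^2+1)$.

*Conclusion.* Let $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$. Since $q\leqslant e^\Lambda$, for large $J_0$ we have
$$\mathbb P'(\mathcal G^c)\leqslant Cq^2\Lambda^2Je^{-20\Lambda}\leqslant e^{-17\Lambda}.$$
On $\mathcal G$, the three comparisons give
$$Y(d,z)-U(d,z)\leqslant\Lambda\big(W(d,z)-30J\big)$$
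for all $8q^2$ pairs $(d,z)$. By (EC.3) and (EC.6), the $\mathbb P'$-probability that some arrival is unmatched is at most $e^{-17\Lambda}+8q^2e^{-10J}\leqslant q^{-2}$. This is (b).

For (c), (EC.6) gives $\mathbb E(W(d,z)-30J)^+\leqslant e^{-10J}$. So unmatched arrivals on $\mathcal G$ contribute at most $8q^2\Lambda e^{-10J}$ in expectation. Conditioning on each period in turn, arrivals on $\mathcal G^c$ contribute at most $q^2\Lambda^2e^{-17\Lambda}$. The sum is at most $\Lambda q^{-5}$. □

**Proof of Lemma 2.** We choose a power of two $q$, and put
$$J=\log_2(2q),\qquad\Lambda=2\sqrt k/q,\qquad\nu=q\Lambda^2=4k/q.$$

**Case 1: $k<M^6$.** Take the largest $q$ with $\Lambda\geqslant J$, and set $\gamma=0$. Maximality gives $\Lambda\leqslant4J$, so $\nu\leqslant4q\Lambda J$.

**Case 2: $k\geqslant M^6$.** Take the smallest $q\geqslant\max\{4M,2^{J_0}\}$, and set $\gamma=1$. Call $I$ *light* if $0<u_I^g\leqslant k/M^6$. We treat light itineraries separately, giving each its own $\lceil u_I^g+a\rceil$ slots equal to $I$, where $a=\sqrt k/M^2$. This adds at most $M^2(a+1)\leqslant2\sqrt k$ to any $e_\ell$.

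The number $X$ of requests for a light $I$ is a sum of independent Bernoulli variables. So the expected number left unmatched is at most
$$\frac{\mathbb E(X-u^g_I)^4}{a^3}\leqslant\frac{u_I^g(1+3u_I^g)}{a^3}\leqslant\frac{4u_I^g}{\sqrt k}.$$
In the rest of the proof, light itineraries are removed from the group and from $e_\ell$. Restoring them changes only the constant in (a).

In both cases, $\Lambda\geqslant J\geqslant J_0$ if $k_0$ is large, and $J=O(\ln\min\{M,k\})$.

**Embedding.** Let $\ell_0$ be the anchor and $\bar w=\sum_\ell w_\ell$. Go through the legs $\ell=\ell_0,\ell_0-1,\dots$ of the span, laying intervals end to end on a first axis, starting at zero. For each leg, lay a *gap* of length $\gamma+qw_\ell/(4\bar w)$. Follow it with a segment of length $u_I^g/\nu$ for each $I$ that starts at $\ell$.

On a second axis, first lay the segments of the itineraries that end at $\ell_0$. Then, for $\ell=\ell_0+1,\ell_0+2,\dots$, lay the gap of $\ell$ and the segments of the itineraries that end at $\ell$. Each axis has length at most $q/2+\gamma M<q$.

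A request draws a uniform point from its segment on each axis. The integer parts form $(x,y)$. Every row and column has mass at most $\nu$, so Theorem 2 applies.

Let $\zeta_\ell$ be the right end of the gap of $\ell$. A request contains $\ell$ exactly when its point on the corresponding axis is at least $\zeta_\ell$. Convert a planar slot $(x',y')$ into the set consisting of

- the legs $\ell\leqslant\ell_0$ of the span with $\lfloor\zeta_\ell\rfloor\leqslant x'$, and
- the legs $\ell>\ell_0$ of the span with $\lfloor\zeta_\ell\rfloor\leqslant y'$.

This set is an interval, and it contains every request dominated by the planar slot.

**Proof of (a).** Let $\ell\leqslant\ell_0$. Let $\zeta$ lie in the final part of its gap of length $qw_\ell/(4\bar w)$, and put $\theta=\lfloor\zeta\rfloor$. Every slot containing $\ell$ has $x'\geqslant\theta$.

Moreover, $\mu\{x\geqslant\theta\}$ exceeds the load on $\ell$ only by the mass laid in $[\theta,\zeta)$. This mass is at most $\nu$ in Case 1. It is zero in Case 2, where that interval lies inside the gap. Hence
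$$e_\ell\leqslant e_x(\lfloor\zeta\rfloor)+4q\Lambda J.$$
The same holds with $e_y$ for $\ell>\ell_0$.

Divide by $C_1q\Lambda J$, exponentiate, integrate over $\zeta$, and sum over $\ell$. The gaps are disjoint, so Theorem 2(a) gives
$$\sum_\ell w_\ell\exp\big(e_\ell/(C_1q\Lambda J)\big)\leqslant8e^4C_1\bar w.$$
We have $q\Lambda J=O(\sqrt k\ln\min\{M,k\})$. Increasing the denominator in the exponent raises each exponential by at most one. This proves (a).

**Proof of (b).** In Case 1, Theorem 2(b) shows that each arriving request is unmatched with probability at most $q^{-2}\leqslant4J^2/k\leqslant1/\sqrt k$, for large $k_0$. In Case 2, an itinerary that is not light has $u_I^g>k/M^6$. Theorem 2(c) bounds its expected number of unmatched requests by $\Lambda q^{-5}\leqslant2\sqrt k/M^6\leqslant2u_I^g/\sqrt k$. □

**Proof of Theorem 3.** If $\kappa<k_0$, the claim is trivial for large $C$. So let $\kappa\geqslant k_0$.

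By Lemma 1, each leg lies in at most $5\ln M$ spans. Spans are intervals, so there are at most $5\ln M$ layers. By Lemma 2(a), each layer multiplies $\sum_\ell w_\ell$ by at most $C_2$. The final weight of leg $\ell$ is $\exp(e_\ell^{\mathrm{tot}}/E)$, where $e^{\mathrm{tot}}_\ell$ is its total excess over all groups. Therefore
$$e_\ell^{\mathrm{tot}}\leqslant E\,(1+5\ln C_2)\ln M\leqslant CN\Phi(N,M).\tag{EC.8}$$
The last step uses $\ln M\leqslant2N/\kappa$, which holds since $\kappa\geqslant4$. As $u(\ell)\leqslant N$, we get $N'\leqslant N(1+C\Phi)$.

The stream directed to each group realizes that group. By Lemma 2(b), at least $(1-4/\sqrt\kappa)u_I$ requests for $I$ are matched in expectation. The matching is independent of the choice of real seats, so each matched request is sold with probability $N/N'\geqslant1-C\Phi$. Since $1/\sqrt\kappa=O(\Phi)$, multiplying by $p_I$ and summing proves the guarantee.

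For the running time, there are $O(M\ln M)$ groups, each with $q=O(\sqrt\kappa)$ and $O(q^2)$ cells. Cells and pools are defined by thresholds found by sorting and summing masses. The slot counts, weights and online updates are sums with polynomially many terms. □

**Proof of Corollary 2.** The construction above works for any $u\geqslant0$ with loads at most $N$, whether or not it is optimal.

(i) We may assume $2+N/\ln(2L)\geqslant k_0$. Cover the route by stretches of $2L$ legs that start at $1,L+1,2L+1,\dots$. Assign each itinerary to one stretch containing it, and build slots for each stretch separately. Each leg lies in at most two stretches, so (EC.8) bounds its excess by $2CN\Phi(N,2L)$. Now place all the slots on virtual seats together and proceed as before.

(ii) Index by $a$ the maximal free intervals of the seats in one copy of the train. Maximize $\sum_{a,I}p_Iu_I^a$ over $u^a\geqslant0$, subject to $\sum_au^a_I\leqslant\lambda_I$ and $u^a(\ell)\leqslant n$, with $u^a$ supported on itineraries inside interval $a$. The expected hindsight allocation is feasible for this program. Treat the $n$ copies of each interval as a separate empty train, and apply the construction to each $u^a$. □

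## EC.3. Proofs for Section 4

**Proof of Lemma 3.** Call each matched pair, rejected request, or unmatched hole in the square an *item*. Fix $s\in\{1,3,\dots,q/3\}$. Consider a square $Q$ of side $3s$ in the recursion, with central square $Q^\circ$. Let $Q^+\subset Q$ consist of the points at distance less than $s/2$ from $Q^\circ$.

Let $X$ be the number of requests in $Q^\circ$. Let $Y$ be the number of unused holes in $Q^+$ just before these requests start. Then $X$ is $\mathrm{Bin}(2rs^2,1/2)$ and independent of $Y$. By (2),
$$\mathbb E|X-Y|\geqslant s\sqrt{r/6}.$$

If $X\geqslant Y$, at least $X-Y$ requests in $Q^\circ$ are rejected or matched outside $Q^+$. If $X<Y$, at least $Y-X$ holes in $Q^+$ are still unused when $Q^\circ$ is finished. All later requests lie outside $Q$, so each such hole stays unmatched or is matched at distance at least $s/2$. In either case we find $|X-Y|$ items with charge at least $s/2$.

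There are $(q/(3s))^2$ squares $Q$. An item is counted at most twice, once through its request and once through its hole. So the expected number of items with charge at least $s/2$ is at least $q^2\sqrt{r/6}/(18s)$.

Every charge $a$ satisfies $a\geqslant\sum_s(s/3)\mathbb 1\{a\geqslant s/2\}$, by summing a geometric series. Summing over the $D$ values of $s$, the expected total charge is at least $Dq^2\sqrt r/(54\sqrt6)\geqslant Dq^2\sqrt r/133$. □

**Proof of Lemma 4.** The proof has three steps.

**Step 1. Charging idle capacity to families.** Fix a policy that assigns seats immediately. Let $\mathcal L$ be $NM'$ minus its expected revenue. Fares equal lengths, and the expected demand on every leg is $N$. Hence $\mathcal L$ equals both the expected number of idle seat-leg pairs and the expected total length of rejected requests.

Call a unit *free* on a seat if all its legs are free there. Consider the moment when family $(i,j)$ of some block starts. Each seat that is free on everything strictly between $L_i$ and $R_j$ defines a hole $(\bar a,\bar b)$. Here $\bar a$ counts the consecutive free units at the end of $L_i$, and $\bar b$ counts those at the start of $R_j$.

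The requests of the family overlap one another, so a seat can take at most one of them. It can take $(a,b)$ only if it defines a hole with $a\leqslant\bar a$ and $b\leqslant\bar b$. Conditional on the past, the policy is thus an online rule as in Lemma 3, for the square $\{q+1,\dots,2q\}^2$.

We mark seat-unit pairs as follows.

- If $(a,b)$ is matched to $(\bar a,\bar b)$, mark the $\bar a-a$ free units to its left in $L_i$ and the $\bar b-b$ free units to its right in $R_j$.
- If a hole in the square is left unmatched, mark its $\bar a+\bar b>2q$ units in $L_i$ and $R_j$.

A rejected request is more than $2q$ units long. So the number of marked units plus the rejected length in units is at least the charge in Lemma 3.

**Step 2. Marked units stay idle and are disjoint.** On a seat with a marked unit, the enclosing block is not entirely free. No request of a higher level can therefore use that unit. We check the later requests of the same block.

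A request of this block that uses a unit of a left window also uses the last unit of that window. Symmetrically, one that uses a unit of a right window uses its first unit. For marks of the first kind, these units are occupied by the matched request. So those marks stay idle.

A hole in the square has $\bar a,\bar b<3q$, so it is a maximal run of free units on its seat. A request that uses part of the run must lie inside it. It then belongs to a family $(i',j')$ with $i\leqslant i'\leqslant j'\leqslant j$, and no such family arrives after $(i,j)$. So the entire run stays idle.

Thus every marked unit is, in the final seating, a maximal idle block on its seat. Distinct maximal idle blocks are disjoint. It remains to check that the same seat-unit pair is not marked twice.

The unit determines its enclosing block. Suppose it lies in a left window; the other case is symmetric. If the last unit of that window is not idle on this seat, the mark is of the first kind and belongs to the request that occupies that last unit. Otherwise the mark is of the second kind, and the ends of the maximal run of idle units determine the family.

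We may now add the bounds of Lemma 3 over all families. Level $h$ has $M'/B^h$ blocks, and its units have $B^{h-1}$ legs. Therefore
$$2\mathcal L\geqslant H\,\frac{M'}B\cdot\frac{Dq^2\sqrt r}{133}\sum_{n=1}^q(q-n+1)\lfloor q/n\rfloor.$$
The terms with $n\leqslant q/2$ sum to at least $(q^2/4)\ln(q/2)\geqslant q^2D/4$. Since $B=6q^2$, this proves the bound on $V^{\mathrm S}$.

**Step 3. Delayed assignment.** Let $\delta=\sqrt{\ln M'/N}$. We may assume $\delta\leqslant1/3$. Discard each request independently with probability $2\delta$, and accept the others whenever the leg capacities allow.

Let $X_\ell$ be the number of retained requests that contain leg $\ell$. It is a sum of independent Bernoulli variables with mean $(1-2\delta)N$, so
$$\mathbb E(X_\ell-N)^+\leqslant\delta^{-1}\,\mathbb Ee^{\delta(X_\ell-N)}\leqslant\delta^{-1}e^{\delta^2N-2\delta^2N}=\frac1{\delta M'}.$$
A retained request is refused only at a full leg. So at most $\sum_\ell(X_\ell-N)^+$ of them are refused, and each has fare at most $M'$. Since $1/\delta\leqslant\delta N$,
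$$V^{\mathrm A}\geqslant(1-2\delta)NM'-M'/\delta\geqslant(1-3\delta)NM'.\qquad\square$$

**Proof of Theorem 4.** Let $D_0\geqslant8$ be a large absolute constant, and set
$$D=\max\Big\{D_0,\Big\lfloor\frac{\log_3m}8\Big\rfloor\Big\},\qquad H=\min\Big\{\lfloor\log_BM\rfloor,\Big\lfloor\frac N{2Dq^4}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac N{2DHq^4}\Big\rfloor,$$
where $q=3^D$ and $B=6q^2$. We have $q\leqslant\max\{3^{D_0},m^{1/8}\}$ and $m\leqslant\min\{M,N+2\}$. So there is an absolute constant $n_0$ such that $H\geqslant1$ and $r\geqslant1$ whenever $N,M\geqslant n_0$.

Suppose first that $N,M\geqslant n_0$. Use the instance of Section 4 on the first $M'=B^H\leqslant M$ legs, with no demand on the others. We have $q^2\sqrt r\geqslant\sqrt{N/(4DH)}$ and $\ln M'\leqslant3DH$. Since $V^{\mathrm A}\leqslant NM'$, Lemma 4 gives
$$1-\frac{V^{\mathrm S}}{V^{\mathrm A}}\geqslant\Big(\frac D{12768}-6\Big)\sqrt{\frac{DH}N}\geqslant c\sqrt{\frac{D^3H}N}$$
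for large $D_0$. By the definition of $H$ and $\ln B\leqslant3D$,
$$\frac{D^3H}N\geqslant\frac{D^2}6\min\Big\{\frac{\ln M}N,\frac1{q^4}\Big\}\geqslant\frac{c\ln^2m}\kappa.$$
The last step uses $\ln M/N\geqslant1/\kappa$, $q^4\leqslant3^{4D_0}\kappa$ and $D\geqslant(\ln m)/18$. This proves the theorem in this case, with fares $p_I=|I|$.

If $N<n_0$ or $M<n_0$, then $\Phi(N,M)\leqslant C/\sqrt N$, and Example 1 gives the result. □
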